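\documentclass[leqno,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Nonpositive curvature via minimal enclosing balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeatedly stepping along a geodesic towards a furthest point solves the minimal enclosing ball problem in any CAT(0) space. We prove a converse. If a Busemann space $X$ is not CAT(0), then for some three points in $X\times\R$, no method based on geodesic interpolation can approach the optimal radius. This nonlinear counterpart of the Garkavi--Klee theorem needs no smoothness, compactness or finite dimension. It also has a sharp quantitative form. Up to universal constants, the best relative error that geodesic methods can guarantee is the square of a number measuring the asymmetry of angles, and the furthest-point method reaches that accuracy at rate $O(1/N)$. Beyond Busemann spaces, we show that an inequality used by Goodwin and Lewis in positive curvature is necessary as well as sufficient.
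\end{abstract}

\medskip

Given a nonempty bounded subset $A$ of a metric space $(X,d)$, the \textit{minimal enclosing ball problem} asks us to minimize the squared radius
\[
F(x)=\sup_{a\in A}d^2(x,a).
\]
Our question is in which spaces this problem can be solved by moving along geodesics.

Throughout, each pair of points $x,y\in X$ is joined by a chosen geodesic segment $[x,y]=[y,x]$, and subsegments of chosen segments are also chosen. The choice is automatic in a uniquely geodesic space, and in a normed space we choose straight segments. We write $(1-t)x+ty$ for the point a fraction $t$ of the way along $[x,y]$. A function is \textit{convex} if it is convex along all these segments. The following procedure is then available whenever furthest points exist.

\begin{algorithm}[h!]
\caption{Furthest-point method}\label{alg}
\begin{algorithmic}
\Require a point $x^0\in A$ and stepsizes $t_k\in(0,1]$
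\For{$k=0,1,2,\dots$}
\State find $a^k\in A$ with $d^2(x^k,a^k)=F(x^k)$
\State $x^{k+1}\leftarrow(1-t_k)x^k+t_ka^k$
\EndFor
\end{algorithmic}
\end{algorithm}

The method is due to B\u{a}doiu and Clarkson \cite{BC} in Euclidean space, and was later analyzed on Riemannian manifolds \cite{AN,CK} and in Hadamard spaces \cite{LLN}. Goodwin and Lewis \cite{GL} recently derived an $O(1/N)$ error bound after $N$ iterations directly from the \textit{CAT(0) inequality}
\begin{equation}\label{cat}
d^2(\alpha x+\beta y,z)~\le~\alpha d^2(x,z)+\beta d^2(y,z)-\alpha\beta d^2(x,y),
\end{equation}
where $\alpha,\beta\ge0$ and $\alpha+\beta=1$. (This inequality forces geodesics to be unique, so our choice of segments plays no role in it.) From a weaker inequality, valid in small CAT($\kappa$) spaces, they obtained an $O(1/\sqrt N)$ bound.

Such inequalities might seem mere conveniences of the analysis. The objective $F$ is convex in many other spaces, where we might hope for a slower rate or a cleverer algorithm. To allow for both, let us call a \textit{geodesic method} any procedure that starts from the points of $A$ and repeatedly forms combinations $(1-t)x+ty$ of points already available. We place no limit on its running time or on the information it uses. The points that such methods can reach constitute the \textit{convex hull} $\conv A$.

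For normed spaces there is a classical obstruction. Klee \cite{Klee} and Garkavi \cite{Garkavi} showed that, in dimension at least three, only inner product norms allow $F$ to be minimized within $\conv A$ for all three-point sets $A$; see \cite{Amir}. Every normed plane, on the other hand, has this property. The proofs rest on linear structure. We work instead in the following setting, which includes both normed and CAT(0) spaces.

\begin{assumption}\label{A}
The space $X$ is \emph{Busemann}: for all $x,y,a\in X$ and $t\in[0,1]$,
\[
d\big((1-t)x+ta,\,(1-t)y+ta\big)~\le~(1-t)\,d(x,y).
\]
\end{assumption}

\noindent
In the language of \cite{DL}, the segments form a consistent convex bicombing. Applying the inequality twice shows that $d$ is jointly convex in its two arguments. Further examples include positive-definite matrices with their Schatten-norm Finsler metrics \cite{Bhatia}, and CAT(0) cubical complexes with $\ell^p$ metrics \cite{HHP}. We do not assume completeness.

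To exclude the planar exceptions we add one dimension. We give $X\times\R$ the metric $\big(d^2(x,y)+(\xi-\zeta)^2\big)^{1/2}$ and form combinations componentwise. This space inherits Assumption~\ref{A}, and contains $X$ as $X\times\{0\}$.

\begin{definition}
The \textit{gap} $\delta$ is the least constant such that every nonempty set $A\subset X\times\R$ with at most three points satisfies
\[
\inf_{\conv A}F~\le~(1+\delta)\inf_{X\times\R}F.
\]
\end{definition}

\noindent
Thus no geodesic method on $X\times\R$ can guarantee a relative error below $\delta$, even for three points. Our main result, Theorem~\ref{main}, says the following.
\begin{quote}
A Busemann space is CAT(0) if and only if its gap is zero. Whatever the gap, Algorithm~\ref{alg} achieves relative error $O(\delta+1/N)$ on sets of any cardinality, with a universal constant.
\end{quote}
In each such space $X\times\R$, therefore, the worst-case accuracy of the simplest geodesic method is within a constant factor of the best possible.

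The closest earlier work that we know is that of Kell \cite{Kell}, who related symmetric orthogonality to nonexpansive projections in Busemann spaces, and deduced the CAT(0) property under additional hypotheses on tangent cones. The device of multiplying by $\R$ also appears there. A different criterion, using the Ptolemy inequality, is due to Foertsch, Lytchak and Schroeder \cite{FLS}. We know of no earlier version of the quantitative statement, even for normed spaces.

The link between the gap and curvature is a substitute for the inner product.

\begin{definition}
Suppose that the functions $d(\cdot,a)$ are convex. For $x,y,a\in X$, set
\[
\ip{a}{y}_x~=~-\frac12\,\frac{d}{dt}\Big|_{t=0^+}d^2\big((1-t)x+ty,\,a\big).
\]
The \textit{asymmetry} $\omega$ is the least constant such that, for all $x,y,a\in X$,
\[
|\ip{a}{y}_x-\ip{y}{a}_x|~\le~\omega\,d(x,a)\,d(x,y).
\]
\end{definition}

\noindent
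Since $|\ip{a}{y}_x|\le d(x,a)d(x,y)$, we have $\omega\le2$. The condition $\omega=0$ is the \textit{commutativity} that Ohta and P\'alfia \cite{OP} introduced to study gradient flows. It holds in CAT(0) spaces by the first variation formula \cite[II.3.6]{BH}. The pairing on $X\times\R$ is the sum of the pairing on $X$ and a symmetric term from $\R$, so the two spaces have the same asymmetry.

We begin by showing that a small gap forces an approximate form of Jensen's inequality. The extra coordinate records the values of a convex function. By an \textit{$\epsilon$-minimizer} we mean a point whose value is within $\epsilon$ of the infimum.

\begin{lemma}\label{jensen}
Let $\eta>\sqrt\delta$, let $g\colon X\to\R$ be convex and $1$-Lipschitz, and consider points $p,b_1,b_2,b_3\in X$ with $1\le\max_id(p,b_i)\le3$. If $p$ is an $\eta^3$-minimizer of the function
$\Theta=\frac12\sum_id^2(\cdot,b_i)+4\eta g$, then
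\[
\sum_{i=1}^3\big(g(b_i)-g(p)\big)~\ge~-60\eta.
\]
\end{lemma}

\begin{proof}
Let $\bar g=\frac13\sum_ig(b_i)$, and suppose instead that $J=g(p)-\bar g>20\eta$. Set
\[
d_i=d(p,b_i),\qquad h_i=g(b_i)-\bar g,\qquad \ell_i=\sqrt{d_i^2+h_i^2}.
\]
Then $\sum_ih_i=0$ and $|h_i|\le4$, so $\ell_i\le5$ and $1\le\sum_i\ell_i\le15$. Moreover $J=g(p)-g(b_i)+h_i\le2\ell_i$. Hence, with $\rho=10\eta$, the numbers $\theta_i=\rho/\ell_i$ lie in $[\rho/5,1)$.

Let $b_i'=(1-\theta_i)p+\theta_ib_i$, and let $A$ consist of the points $(b_i',\theta_ih_i)\in X\times\R$. Each lies at distance $\rho$ from $(p,0)$. Since $\eta^2>\delta$, some point $(p',\xi)\in\conv A$ satisfies
\begin{equation}\label{near}
d^2(p',b_i')+(\xi-\theta_ih_i)^2~\le~(1+\eta^2)\rho^2\qquad(i=1,2,3).
\end{equation}
At the $i$th point of $A$, the convex function $(q,\zeta)\mapsto g(q)-\zeta$ is at most $g(p)-\theta_iJ$. It is therefore at most $g(p)-\rho J/5$ throughout $\conv A$, so
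\begin{equation}\label{drop}
g(p')-g(p)~\le~\xi-4\eta\rho.
\end{equation}
Next, the triangle and Cauchy--Schwarz inequalities, followed by \eqref{near} and the identity $\rho^2=\theta_i^2(d_i^2+h_i^2)$, give
\[
d^2(p',b_i)~\le~\frac{d^2(p',b_i')}{\theta_i}+(1-\theta_i)d_i^2
~\le~d_i^2+2\xi h_i+\frac{\ell_i}{\rho}\big(\eta^2\rho^2-\xi^2\big).
\]
When we sum over $i$, the terms $2\xi h_i$ cancel. Using \eqref{drop}, we arrive at
\[
\Theta(p')-\Theta(p)~\le~\frac{15}{2}\eta^2\rho+\Big(4\eta\xi-\frac{\xi^2}{2\rho}\Big)-16\eta^2\rho
~\le~-\frac12\eta^2\rho~=~-5\eta^3,
\]
which contradicts the choice of $p$.
\end{proof}

The idea of the next proof is to estimate one optimal value in two ways. In Hilbert space, for unit vectors $y$ and $a$, the minimum of $\frac12|p|^2-\ip{y+a}{p}$ is $-1-\ip{a}{y}$. We show that a small gap makes a metric version of this formula nearly true. The minimization is symmetric in $y$ and $a$, so the pairing must be nearly symmetric too.

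\begin{theorem}\label{lower}
If Assumption~\ref{A} holds, then $\omega\le168\sqrt\delta$.
\end{theorem}

\begin{proof}
Fix a point $x$, points $y,a\ne x$, and $\epsilon>0$. Define numbers in $[-1,1]$ by
\[
c=\frac{\ip{a}{y}_x}{d(x,a)d(x,y)},\qquad c'=\frac{\ip{y}{a}_x}{d(x,a)d(x,y)}.
\]
It suffices to prove $|c-c'|\le2\epsilon+168\eta$ whenever $\sqrt\delta<\eta\le\frac14$, since the theorem is trivial if $\sqrt\delta\ge\frac14$.

\textit{Step 1: rescaling.} Let $p_y^s$ denote the point on $[p,y]$ at distance $s$ from $p$, and define $p_a^s$ likewise. Consider the convex $1$-Lipschitz functions
\[
u=d(\cdot,y)-d(x,y),\qquad v=d(\cdot,a)-d(x,a).
\]
The initial slope of $v$ along $[x,y]$ is $-c$. Hence, for some $\theta\in(0,1)$, the inequality
\[
v\big((1-\theta)p+\theta y\big)-v(p)~<~(\epsilon-c)\,\theta\,d(p,y)
\]
holds at $p=x$. By continuity it holds for all $p$ near $x$, and by convexity it then holds for all smaller $\theta>0$. The same reasoning applies to $u$ along $[p,a]$.

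Multiplying the metric by a constant changes none of $\delta$, $c$, $c'$. After a large such rescaling, we may therefore suppose that every point $p$ in the ball $B=\{p:d(p,x)\le3\}$ lies at distance at least $\max\{1,6/\epsilon\}$ from both $y$ and $a$, and satisfies
\begin{equation}\label{slopes}
v(p_y^s)-v(p)\le s(\epsilon-c),\qquad u(p_a^s)-u(p)\le s(\epsilon-c')\qquad(0\le s\le1).
\end{equation}

\textit{Step 2: approximate minimizers.} For $t\in[0,1]$ define
\[
\Psi_t~=~\tfrac12d^2(\cdot,x)+u+tv.
\]
Let $g$ be any convex $1$-Lipschitz function with $g(x)=0$. Since $u+tv+4\eta g$ is $3$-Lipschitz, moving a point outside $B$ towards $x$ until it reaches $B$ cannot increase $\Psi_t+4\eta g$. That function therefore has the same infimum over $X$ as over $B$. We denote it by $M_g(t)$.

Let $p\in B$ be an $\eta^3$-minimizer of $\Psi_t+4\eta g$, and set $b_1=x$, $b_2=p_y^1$, $b_3=p_a^t$. For any point $p'$ we have
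\[
t\big(v(p')-v(p)\big)~\le~t\big(d(p',b_3)-t\big)~\le~\tfrac12\big(d^2(p',b_3)-t^2\big),
\]
and similarly $u(p')-u(p)\le\frac12(d^2(p',b_2)-1)$. Hence
\[
\Psi_t(p')-\Psi_t(p)~\le~\tfrac12\sum_i\big(d^2(p',b_i)-d^2(p,b_i)\big),
\]
so $p$ is also an $\eta^3$-minimizer of the function $\Theta$ in Lemma~\ref{jensen}. That lemma yields
\begin{equation}\label{key}
g(p)~\le~\big(g(p_y^1)-g(p)\big)+\big(g(p_a^t)-g(p)\big)+60\eta.
\end{equation}

\textit{Step 3: two test functions.} Write $e=\epsilon+60\eta$. For the choice $g=v$, inequalities \eqref{slopes} and \eqref{key} show
\begin{equation}\label{up}
v(p)~\le~-c-t+e.
\end{equation}
For an estimate in the other direction we cannot use $-v$, which need not be convex. We use instead
\[
w(p)~=~\min_{z\in[x,y]}\big\{c\,d(x,z)+d(p,z)\big\}.
\]
This function is $1$-Lipschitz. It is convex, because $d$ is jointly convex and $d(x,\cdot)$ is affine on $[x,y]$. It satisfies $w(x)=0$ and $w(y)\le c\,d(x,y)$. Convexity of $v$ gives $-v(z)\le c\,d(x,z)$ on $[x,y]$, and hence $-v\le w$ everywhere. For $p\in B$, convexity of $w$ gives
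\[
w(p_y^1)-w(p)~\le~\frac{w(y)-w(p)}{d(p,y)}~\le~c+\frac{6}{d(p,y)}~\le~c+\epsilon.
\]
For the choice $g=w$, inequality \eqref{key} therefore shows
\begin{equation}\label{down}
-v(p)~\le~w(p)~\le~c+t+e.
\end{equation}

\textit{Step 4: integration.} For all $s,t\in[0,1]$ and $p\in B$ we have
\[
M_g(s)~\le~(\Psi_t+4\eta g)(p)+(s-t)v(p).
\]
Let $p$ run through a minimizing sequence in $B$ for $\Psi_t+4\eta g$. From \eqref{up} and \eqref{down} we deduce
\begin{align*}
M_v(s)-M_v(t)&~\le~(s-t)(-c-t+e)&&\text{if }s>t,\\
M_w(s)-M_w(t)&~\le~(t-s)(c+t+e)&&\text{if }s<t.
\end{align*}
Summing over increasingly fine partitions of $[0,1]$ gives
\[
M_v(1)-M_v(0)~\le~-c-\tfrac12+e,\qquad M_w(1)-M_w(0)~\ge~-c-\tfrac12-e.
\]
Since $|g|\le3$ on $B$, each value $M_g(t)$ is within $12\eta$ of $\inf\Psi_t$. Moreover $\inf\Psi_0=-\frac12$, because $u\ge-d(\cdot,x)$ with equality on $[x,y]$. Consequently
\[
|\inf\Psi_1+1+c|~\le~\epsilon+84\eta.
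\]
Exchanging $y$ and $a$ leaves $\Psi_1$ unchanged, so the same estimate holds with $c'$ in place of $c$. The result follows.
\end{proof}

We turn to the consequences of small asymmetry. The first is an approximate law of cosines.

\begin{lemma}\label{cosines}
If Assumption~\ref{A} holds, then any points $x,z$ within distance $R$ of a point $a$ satisfy
\[
d^2(z,a)~\ge~d^2(x,a)-2\ip{a}{z}_x+d^2(x,z)-4\omega R\,d(x,z).
\]
If $\omega=0$, then $X$ is CAT(0).
\end{lemma}

\begin{proof}
We may suppose $L=d(x,z)>0$. Let $\gamma\colon[0,L]\to X$ parametrize $[x,z]$ by arclength. The function $f(s)=d^2(\gamma(s),a)$ is convex and at most $R^2$. Given $0<r<s<L$, move both $p=\gamma(r)$ and $q=\gamma(s)$ a fraction $\theta$ of the way towards $a$. The triangle inequality and Assumption~\ref{A} imply
\[
L~\le~d\big(x,(1-\theta)p+\theta a\big)+(1-\theta)(s-r)+d\big((1-\theta)q+\theta a,z\big),
\]
with equality at $\theta=0$. Differentiate there, and then reverse each pairing:
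\begin{align*}
s-r~\le~-\frac{\ip{x}{a}_p}{r}-\frac{\ip{z}{a}_q}{L-s}
&~\le~-\frac{\ip{a}{x}_p}{r}-\frac{\ip{a}{z}_q}{L-s}+2\omega R\\
&~=~\frac{f'_+(s)-f'_-(r)}{2}+2\omega R.
\end{align*}
Since $f'_-(r)\ge f'_+(0)$, letting $r\downarrow0$ shows $f'_+(s)\ge f'_+(0)+2s-4\omega R$. Integrating over $[0,L]$ and using $Lf'_+(0)=-2\ip{a}{z}_x$ proves the first claim.

Now suppose $\omega=0$, and let $m=\alpha x+\beta y$. The first claim, applied at $m$, gives
\begin{align*}
d^2(x,z)&~\ge~d^2(m,z)-2\ip{z}{x}_m+\beta^2d^2(x,y),\\
d^2(y,z)&~\ge~d^2(m,z)-2\ip{z}{y}_m+\alpha^2d^2(x,y).
\end{align*}
Convexity of $d^2(\cdot,z)$ along $[x,y]$ implies $\alpha\ip{z}{x}_m+\beta\ip{z}{y}_m\le0$. Averaging the two inequalities with weights $\alpha$ and $\beta$ therefore proves \eqref{cat}.
\end{proof}

The second consequence is a complexity bound. We follow the telescoping argument of \cite{GL}, but spend half of the quadratic term in Lemma~\ref{cosines} on absorbing the error. This is why the asymmetry enters only through its square.

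\begin{theorem}\label{upper}
Suppose that Assumption~\ref{A} holds, and that $A\subset X\times\R$ has diameter $D$. Any points $x^0,\dots,x^N$ generated by Algorithm~\ref{alg} with stepsizes $t_k=\frac4{k+4}$ satisfy
\[
\min_{k=0,\dots,N}F(x^k)~\le~(1+72\omega^2)\inf F+\frac{16D^2}{N+2}.
\]
\end{theorem}

\begin{proof}
We work in $X\times\R$. For any points $x,a,z$, and $x^+=(1-t)x+ta$ with $0<t\le1$, convexity of $d^2(\cdot,z)$ along $[x,a]$ implies
\begin{equation}\label{step}
\frac{1-t}{t}\big(d^2(x^+,z)-d^2(x,z)\big)~\le~-2\ip{z}{a}_{x^+}.
\end{equation}
The function $F$ is convex and at most $D^2$ on $A$, so $F(x^k)\le D^2$ for all $k$. Fix any point $z$ with $F(z)\le D^2$, and let $r_k=d(x^k,z)$. Apply \eqref{step} at iteration $k$, reverse the pairing, and use Lemma~\ref{cosines} with $R=D$:
\begin{align*}
\tfrac k4\big(r_{k+1}^2-r_k^2\big)
&~\le~-2\ip{a^k}{z}_{x^{k+1}}+2\omega Dr_{k+1}\\
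&~\le~d^2(z,a^k)-(1-t_k)^2F(x^k)-r_{k+1}^2+6\omega Dr_{k+1}\\
&~\le~F(z)-F(x^k)+2t_kD^2-\tfrac12r_{k+1}^2+18\omega^2D^2.
\end{align*}
Multiplying by $k+1$ and using $(k+1)t_k\le4$, we obtain
\[
(k+1)\big(F(x^k)-F(z)-18\omega^2D^2\big)~\le~\tfrac{k(k+1)}4r_k^2-\tfrac{(k+1)(k+2)}4r_{k+1}^2+8D^2.
\]
Sum over $k=0,\dots,N$ and divide by $\frac12(N+1)(N+2)$ to deduce
\[
\min_{k\le N}F(x^k)~\le~F(z)+18\omega^2D^2+\frac{16D^2}{N+2}.
\]
Finally, take the infimum over $z$ and use $D^2\le4\inf F$.
\end{proof}

The two estimates match up to a constant, which gives our main result. It also provides converses to two other basic facts about CAT(0) spaces, concerning projections and Sturm's law of large numbers. The \textit{inductive means} of a sequence $Y_1,Y_2,\dots$ in $X$ are defined by $s_1=Y_1$ and $s_{k+1}=\frac{k}{k+1}s_k+\frac1{k+1}Y_{k+1}$.

\begin{theorem}\label{main}
If Assumption~\ref{A} holds, then
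\[
\frac{\omega^2}{30000}~\le~\delta~\le~72\,\omega^2,
\]
and, for a universal constant $C$, the iterates in Theorem~\ref{upper} satisfy
\[
\min_{k=0,\dots,N}F(x^k)~\le~\Big(1+C\delta+\frac{64}{N+2}\Big)\inf F.
\]
Furthermore, the following properties are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $X$ is CAT(0).
\item Every three-point set $A\subset X\times\R$ satisfies $\inf_{\conv A}F=\inf F$.
\item $\omega=0$.
\item In $X\times\R$, if $m$ is a point on a segment nearest to a point $a$, then $d(m,y)\le d(a,y)$ for all points $y$ on that segment.
\item For independent samples $Y_k$ from any distribution on at most three points of $X$, the inductive means almost surely form a minimizing sequence for the function $\mathbb E\,d^2(\cdot,Y_1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound on $\delta$ follows from Theorem~\ref{lower}. The iterates of Algorithm~\ref{alg} lie in $\conv A$, so letting $N\to\infty$ in Theorem~\ref{upper} gives the upper bound. Together the two theorems give the complexity estimate, with $C=72\cdot168^2$.

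Property (ii) says $\delta=0$, since midpoints are optimal for two-point sets. It is therefore equivalent to (iii), which is equivalent to (i) by Lemma~\ref{cosines} and the first variation formula. Property (i) implies (iv), because projections onto segments in CAT(0) spaces are nonexpansive \cite[II.2.4]{BH}. It also implies (v): in a complete CAT(0) space, such as the completion of $X$, the inductive means of bounded independent identically distributed samples converge almost surely to the minimizer of $\mathbb E\,d^2(\cdot,Y_1)$ \cite[Theorem 4.7]{Sturm}.

Suppose that (iv) holds. Given $x,y,a\in X$, consider the points
\[
\hat x=(x,0),\qquad\hat y=(y,1),\qquad\hat a=(a,-\ip{a}{y}_x).
\]
Then $\ip{\hat a}{\hat y}_{\hat x}=0$. By convexity, $\hat x$ is a point on $[\hat x,\hat y]$ nearest to $\hat a$, and hence nearest to every point of $[\hat x,\hat a]$. By (iv), no point of $[\hat x,\hat a]$ is closer to $\hat y$ than $\hat x$ is. Thus $\ip{\hat y}{\hat a}_{\hat x}\le0$, which means $\ip{y}{a}_x\le\ip{a}{y}_x$. Exchanging $y$ and $a$ gives (iii).

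Lastly, suppose that (v) holds, and let $A$ consist of three points $\hat a_i=(a_i,h_i)$. Sample these points according to a probability vector $\mu$. The inductive means lie in $\conv A$. By (v) in the first coordinate and the classical law of large numbers in the second, they almost surely form a minimizing sequence for $\Phi_\mu=\sum_i\mu_id^2(\cdot,\hat a_i)$. Hence
\[
\inf_{\conv A}\Phi_\mu~=~\inf\Phi_\mu~\le~\inf F.
\]
The set of vectors in $\R^3$ dominating $\big(d^2(p,\hat a_i)\big)_i$ for some $p\in\conv A$ is convex. Separating it from the open set of vectors whose entries are all less than $\inf_{\conv A}F$ produces a probability vector $\mu$ with $\inf_{\conv A}\Phi_\mu\ge\inf_{\conv A}F$. Property (ii) follows.
\end{proof}

\noindent
We have not tried to optimize the constants. Notice also that, because of the rescaling, the proof of Theorem~\ref{lower} only uses triples arbitrarily close to $(x,0)$. Any nontrivial segment could therefore replace the factor $\R$. In particular, for a product of two Busemann spaces, each with more than one point, geodesic methods can solve all three-point problems exactly when both factors are CAT(0).

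Assumption~\ref{A} excludes positive curvature. In CAT($\kappa$) spaces of diameter less than $\frac{\pi}{2\sqrt\kappa}$, Goodwin and Lewis \cite[Lemma 1]{GL} replace \eqref{cat} by the inequality
\begin{equation}\label{weak}
d^2(\alpha x+\beta y,z)~\le~\frac{\alpha d^2(x,z)+\beta d^2(y,z)}{\max\{\alpha,\beta\}}-\alpha\beta d^2(x,y).
\end{equation}
We next show that this inequality, too, is forced by the success of any geodesic method.

\begin{assumption}\label{B}~
\begin{enumerate}[label=(\roman*)]
\item The function $d(\cdot,z)$ is convex for every $z\in X$.
\item Geodesics are stable: for $t\in[0,1]$, if $d(x,p_n)\to t\,d(x,y)$ and $d(p_n,y)\to(1-t)\,d(x,y)$, then $p_n\to(1-t)x+ty$.
\end{enumerate}
\end{assumption}

\noindent
Condition (ii) is automatic in a uniquely geodesic space whose closed balls are compact. Both conditions hold in the small CAT($\kappa$) spaces above, in uniformly convex normed spaces, and in complete simply connected Riemannian manifolds without focal points.

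\begin{theorem}\label{general}
If Assumption~\ref{B} holds, then the following properties are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\delta=0$.
\item $\omega=0$.
\item Inequality \eqref{weak} holds for all $x,y,z\in X$ and $\alpha,\beta>0$ with $\alpha+\beta=1$.
\item For every $N$ and every set $A\subset X\times\R$ of diameter $D$, any points generated by Algorithm~\ref{alg} with constant stepsize $t=1/\sqrt{2(N+1)}$ satisfy
\[
\min_{k=0,\dots,N}F(x^k)-\inf F~\le~\frac{2\sqrt2\,D^2}{\sqrt{N+1}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The new implication is (i) $\Rightarrow$ (ii). Steps 1 and 2 in the proof of Theorem~\ref{lower} use only the convexity of distance functions and the continuity of $(1-\theta)p+\theta y$ in $p$. Both follow from Assumption~\ref{B}, so we may adopt the notation and conclusions of those steps.

For small $t>0$, set $\eta=t^2$. Choose an $\eta^3$-minimizer $p\in B$ of $\Psi_t+4\eta u$, and let $r=d(p,x)$. Inequalities \eqref{slopes} and \eqref{key}, with $g=u$, give
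\[
r~\ge~-u(p)~\ge~1+t(c'-\epsilon)-60t^2.
\]
Now compare $p$ with the point $(1-\eta)p+\eta x$. The function $(1+4\eta)u+tv$ is convex and vanishes at $x$, so
\[
-\eta^3~\le~\tfrac12\big((1-\eta)^2-1\big)r^2-\eta\big((1+4\eta)u(p)+tv(p)\big).
\]
Dividing by $\eta$ shows $r^2\le r-tv(p)+O(t^2)$. Together with the lower bound on $r$, this implies
\[
r(c'-\epsilon)~\le~-v(p)+O(t).
\]
As $t\downarrow0$, we have $\Psi_0(p)\to\inf\Psi_0=-\frac12$. Both terms on the right of the identity
\[
\Psi_0(p)+\tfrac12~=~\tfrac12(r-1)^2+\big(r+u(p)\big)
\]
are nonnegative, so $r\to1$ and $u(p)\to-1$. Stability then ensures $p\to x_y^1$, whence $c'-\epsilon\le-v(x_y^1)\le c$. Letting $\epsilon\downarrow0$ and exchanging $y$ and $a$ proves (ii).

The implication (ii) $\Rightarrow$ (iii) is an instance of the argument in \cite{OP}. Let $m=\alpha x+\beta y$. Inequality \eqref{step}, symmetry, and convexity give in turn
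\[
\frac\alpha\beta\big(d^2(m,z)-d^2(x,z)\big)~\le~-2\ip{z}{y}_m~=~-2\ip{y}{z}_m~\le~d^2(z,y)-\alpha^2d^2(x,y).
\]
This is \eqref{weak} with denominator $\alpha$, and exchanging the roles of $x$ and $y$ gives the version with denominator $\beta$.

For (iii) $\Rightarrow$ (iv) we follow \cite[Theorem 2]{GL}. Inequality \eqref{weak} holds in $\R$, and hence, by addition, in $X\times\R$. For any point $z$ with $F(z)\le D^2$, it implies
\[
F(x^k)-F(z)~\le~\frac{1-t}{t}\big(d^2(x^k,z)-d^2(x^{k+1},z)\big)+2tD^2.
\]
Averaging over $k=0,\dots,N$ and using $d^2(x^0,z)\le D^2$ proves (iv). Finally, (iv) implies (i) because the iterates lie in $\conv A$.
\end{proof}

As an illustration of Theorem~\ref{main}, let $X$ be a real $L^p$ space of dimension at least two, with $1<p<\infty$. For unit vectors $a$ and $y$ we have $\ip{a}{y}_0=\int|a|^{p-2}ay$. Since $|s-s^{p-1}|\le|p-2|$ for $s\in[0,1]$, we obtain
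\[
|\ip{a}{y}_0-\ip{y}{a}_0|~\le~|p-2|\int\max\{|a|,|y|\}^p~\le~2|p-2|.
\]
In the other direction, the vectors $a=(1,0)$ and $y=2^{-1/p}(1,1)$ in a two-dimensional $\ell^p$ subspace show $\omega\ge|2^{-1/p}-2^{1/p-1}|$. Thus, as $p\to2$, the best relative error that geodesic methods can guarantee in $L^p\times\R$ is of exact order $(p-2)^2$, uniformly in the dimension. Algorithm~\ref{alg} attains this order, with limiting relative error at most $288(p-2)^2$, even though an infinite-dimensional $L^p$ space with $p\ne2$ is not isomorphic to Hilbert space. Via quantile functions, the same upper bound applies to the $p$-Wasserstein space of probability measures on the line.

\end{document}
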